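# Learning Sparse Boolean Formulae by Majority Vote: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Jha, Sahai, Raman, Pinto and Francis explain the decisions of a black-box algorithm by learning a Boolean formula that depends on at most $k$ of $n$ propositions. Their main theorem states that $O(2^{2k}\ln(n/(1-\kappa)))$ oracle queries identify the formula with confidence $\kappa$. We give a two-paragraph proof, using a learner that flips random groups of variables and takes a majority vote on each variable. The proof involves no binary search, recursion, random walk or stopping rule, and it relies on no cited result. It gives the smaller bound $O(k2^k\ln(n/(1-\kappa)))$. The learner runs in time polynomial in $n$ and this bound, and a small modification lets it choose all its queries in advance.

**Keywords** Explainable AI · Sparse Boolean formulae · Juntas · Membership queries · Non-adaptive learning

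## 1 Introduction

A user who asks why a planner rejected a route expects an answer that mentions a few facts, even if the planner had thousands of inputs. Jha et al. [13] turn this expectation into a learning problem. The planner is rerun on inputs of our choice, each run labels its input as positive or negative, and the explanation is a sparse formula that produces these labels. Their main result [13, Theorem 3] is that the number of runs needs to grow only logarithmically with the vocabulary.

The difficulty is to find the variables on which the formula depends. The usual proofs, in [13] and in learning theory [4, 6, 10], discover them one after another. They find two inputs with different labels, bisect between them to isolate a variable, and restart in a way that guarantees a new variable next time. They must then show that nothing is missing when the process stops.

We avoid this process by treating each variable separately. A single experiment, whose number of queries does not depend on $n$, guesses for every variable whether it is relevant. Each individual guess is right with probability at least $15/16$. The factor $\ln(n/(1-\kappa))$ is then just the number of repetitions needed to make $n$ majority votes correct at once. Our contributions are as follows:

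- We prove the guarantee of [13, Theorem 3] from independence and the union bound, with $2^{2k}$ improved to $k2^k$. We keep the problem and the oracle of [13] and replace the learner.
- We obtain the same bound, in polynomial time, with queries that do not depend on earlier answers.

Section 2 illustrates the idea and Sect. 3 states the problem. The whole proof consists of Lemma 1 in Sect. 4 and Theorem 1 in Sect. 5. Section 6 credits the ingredients and compares the proof with the shortest earlier ones. Section 7 concludes.

## 2 Motivating Example

Let $x_i$ say that cell $i$ of a map is blocked, and suppose that a planner avoids a bridge exactly when $x_1\wedge x_2$ holds. To see whether cell $i$ matters, we can draw a few random maps, flip cell $i$ in each, and watch for a change of decision. Doing so for every cell takes at least $n$ runs.

Instead, colour the cells at random with 64 colours and flip a whole colour class at a time. The number of runs no longer depends on $n$. For cell $i$, this is the same test as before unless a relevant cell other than $i$ has its colour, which happens with probability at most $2/64$. Many irrelevant cells may be blamed along with cells 1 and 2. Under repeated fresh colourings, however, only cells 1 and 2 are blamed most of the time.

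## 3 Problem Definition

Let $f:\{0,1\}^n\to\{0,1\}$. For a set $B$ of variables, $x^B$ denotes the input $x$ with the variables in $B$ flipped. Variable $i$ is *relevant* if $f(a)\ne f(a^{\{i\}})$ for some $a$. The *support* $R$ is the set of relevant variables. Irrelevant variables can be changed one at a time without effect, so $f(x)$ is determined by the values of $x$ on $R$. We call $f$ *$k$-sparse* if $|R|\le k$.

**Definition 1** (after [13, Definition 5]) The learner is given $n$, $k$, a confidence $\kappa\in[0,1)$, and an oracle that returns $f(x)$ for any chosen $x$, where $f$ is $k$-sparse. With probability at least $\kappa$, it must output a formula that equals $f$ on every input.

As in the sampling routine of [13], the upper bound $k$ is known, while $R$ and its size are not. In the application, the variables are the propositions of the explanation vocabulary, and $f(x)$ records whether the decision under inquiry is made on input $x$. A formula equal to $f$ is then a necessary and sufficient explanation.

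We write $\delta=1-\kappa$. We assume $k\ge1$ and $n\ge2$, since otherwise two queries suffice.

## 4 Learning Sparse Boolean Formulae

The learner first elects the support and then tabulates $f$ on it. All random choices are uniform and independent.

> **Algorithm 1** Learning by majority vote
>
> 1. Run $L=\lceil\log_2(n/\delta)\rceil$ rounds. In each round:
>    - Give each variable one of $32k$ colours at random, and draw $2^{k+2}$ random inputs.
>    - For each colour class $B$, give one vote to every variable in $B$ if $f(x)\ne f(x^B)$ for some drawn input $x$.
> 2. Let $J$ be the set of variables with more than $L/2$ votes. If $|J|>k$, report failure. Otherwise, query the $2^{|J|}$ inputs that are zero outside $J$, and return this truth table as a formula over $J$ in disjunctive normal form.

A round *errs on* variable $i$ if it votes for $i$ although $i\notin R$, or fails to vote for $i$ although $i\in R$.

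**Lemma 1** *A round errs on a given variable $i$ with probability at most $1/16$.*

*Proof* Let $B$ be the colour class of $i$. The probability that $B$ contains a relevant variable other than $i$ is at most $k/(32k)=1/32$. Fix a colouring in which it does not, so that $f(x^B)=f(x^{\{i\}})$ for all $x$. If $i\notin R$, then $i$ gets no vote. If $i\in R$, choose $a$ with $f(a)\ne f(a^{\{i\}})$. Any drawn input that agrees with $a$ on $R$ earns $i$ the vote, and the probability that none does is at most $(1-2^{-k})^{2^{k+2}}\le e^{-4}<1/32$. The two failure probabilities add up to at most $1/16$. □

## 5 Complexity Analysis

### 5.1 Complexity of Learning by Majority Vote

**Theorem 1** *For every $k$-sparse $f$, with probability at least $\kappa$, Algorithm 1 finds $J=R$ and returns a formula equal to $f$. On every run it makes at most*

$$(32k+1)\,2^{k+2}L+2^k\;=\;O\!\left(k2^k\ln\frac{n}{1-\kappa}\right)$$

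*queries. In particular, since $k\le 2^k$, it makes $O(2^{2k}\ln(n/(1-\kappa)))$ queries.*

*Proof* Each drawn input costs at most $32k+1$ queries, and the table costs at most $2^k$. This gives the count. A variable is misclassified by $J$ only if at least $L/2$ rounds err on it. There are at most $2^L$ sets of at least $L/2$ rounds. By Lemma 1 and independence, all rounds in a given such set err on the variable with probability at most $16^{-L/2}$. Summing over sets and variables,

$$\Pr[J\ne R]\;\le\; n\cdot 2^L\cdot16^{-L/2}\;=\;n2^{-L}\;\le\;\delta .$$

When $J=R$, the table in step 2 is the truth table of $f$. □

This completes the proof of the main theorem. The algorithm only writes down queries, counts votes and copies a table, so it performs $O(n)$ elementary operations per query.

### 5.2 Complexity of Non-adaptive Learning

No query in step 1 depends on an answer. The same can be arranged for step 2.

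**Corollary 1** *A $k$-sparse formula can be learned with confidence $1-\delta$ from $O(k2^k\ln(n/\delta))$ queries that are all chosen in advance, in time polynomial in $n$ and the number of queries.*

*Proof* Compute $J$ as above, with $\delta/2$ in place of $\delta$. Instead of the table, query $s=\lceil2^k\ln(2^{k+1}/\delta)\rceil=O(2^k(k+\ln(1/\delta)))$ random inputs. The probability that some assignment to $R$ is missing from them is at most $2^k(1-2^{-k})^s\le\delta/2$. So, with probability at least $1-\delta$, we have $J=R$ and these inputs supply every row of the truth table. □

## 6 Related Work

**Proofs by binary search.** Sparse functions are known in learning theory as *juntas*, and their learnability with logarithmic dependence on $n$ predates [13]. See Blum, Hellerstein and Littlestone [4] and Damaschke [10].

The simplest earlier proof we know with an efficient learner is Damaschke's argument, run on a random sample. It has four parts:

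1. The sample contains every assignment to the support.
2. Bisection between two differently labelled inputs preserves a disagreement and ends at a relevant variable.
3. If the two inputs agree on the variables already found, this variable is new, so there are at most $k$ searches.
4. When the sample has no such pair left, the variables found determine $f$.

Blais's junta tester [3] uses a similar loop, and [13] uses a branching version of it.

Our proof keeps only a weak form of the first part, in which one fixed assignment must be hit with constant probability. The collision bound $k/(32k)$ and a majority vote replace the other three. There is therefore no invariant, progress argument or termination argument, and no round depends on another. The binary search proof is also short when written tightly, so our gain over it lies in structure more than in length. Adaptivity does save queries: Bshouty and Costa [6] achieve $O(k\log n+2^k\log(1/\delta))$ for $\delta\le1/k$.

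**Proofs by counting.** One can also return any $k$-sparse formula consistent with a random sample and apply Occam's razor [5]. This short argument needs a count of the sparse functions and a lower bound on the distance between two of them. It leaves the support to be found by a search over $\binom nk$ sets, so it does not give a learner running in time polynomial in $n$ and $2^k$.

**Random walks.** Theorem 2 of [13] states a bound of order $k^2(1+\log k)2^k\log(n/\delta)$ for finding the support by a random walk. That walk flips a given variable within $\ell$ steps with probability at most $\ell/(2n)$. As described, it therefore needs $\Omega(n)$ steps to reach constant confidence even for $f=x_1$. Our Theorem 1 shows that the stated order of growth is nevertheless attainable.

**Sources of our ingredients.** None of the individual devices is ours.

- Testing the classes of a random partition for influence is the experiment of Fischer, Kindler, Ron, Safra and Samorodnitsky [12].
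- Blais [2] and Alon and Weinstein [1] detect irrelevant blocks using random sets of density about $1/k$.
- Hashing into $O(k)$ classes and combining repetitions separately for each item is the pattern of the Count sketch [8].
- Item-by-item decoding is familiar in noisy group testing [7, 14], and Feldman [11] uses related ideas to learn parities non-adaptively.
- The estimate for the majority vote is textbook probability amplification.

The closest learners are the hashing algorithms of Damaschke [9] and of Bshouty and Costa [6]. They use on the order of $k^2$ or more classes, so that some partition separates all relevant variables at once. We need to separate only one variable from the rest of the support, and we never need to recognize which partitions succeeded.

For randomized non-adaptive learning in polynomial time, [6, Table 1] gives $O(k^2(\log k)2^k\log(n/\delta))$ queries. It gives $O(k2^k\log n)$ queries when time $n^{O(k)}$ is allowed. Corollary 1 improves the first bound by a factor of $k\log k$. We are not aware of an earlier statement of this bound for a polynomial-time non-adaptive learner.

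## 7 Conclusion and Future Work

The logarithmic query bound for sparse explanations follows from one constant-error test and a majority vote. The resulting learner uses no constraint solver, and all its runs of the black box can be made in parallel. Randomized non-adaptive learners need $\Omega(2^k\log n)$ queries when $k<n/2$ [6], so at constant confidence Corollary 1 is within a factor $O(k)$ of optimal. We do not know whether an equally short argument can remove this factor.
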